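\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}{Question}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\q}{\mathbf{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}

\title{A Short Proof of the Statistical Query Lower Bounds\\ for Gaussian Mixtures and Robust Gaussian Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

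\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Diakonikolas, Kane, and Stewart that learning a mixture of $k$ well-separated Gaussians in $\R^n$ has Statistical Query (SQ) complexity $n^{\Omega(k)}$. The proof has two main steps. A Cauchy--Schwarz inequality on many independent samples controls every query directly, so that no SQ dimension and no packing of the sphere are needed. One commutator identity for $k\times k$ matrices gives the moments, the range, and the separation of the hard mixture, so that no quadrature theory and no estimates on zeros of orthogonal polynomials are needed. We recover the full statement of the theorem, with better exponents.

The same two steps, together with Bernstein's inequality for polynomials, also give their super-polynomial lower bounds for robustly learning one Gaussian. For learning an $\eps$-corrupted unknown mean Gaussian to error $O(\eps)$, the exponent of $n$ improves from $\log^{1/4}(1/\eps)$ to $\log^{1/2}(1/\eps)$, which is the exponent of their algorithm.
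\end{abstract}

\section{Introduction}

\subsection{Background and Overview}

A Statistical Query (SQ) algorithm~\cite{Kea98} learns about an unknown distribution by asking for approximate expectations of bounded functions. Spectral methods, moment methods, and local search can usually be run this way, and lower bounds in the model are unconditional.

\paragraph{Learning Gaussian Mixture Models.}
A mixture of $k$ Gaussians in $\R^n$ (a $k$-GMM) can be learned in total variation distance from $\poly(n,k)$ samples. The main theorem of Diakonikolas, Kane, and Stewart~\cite[Theorems 1.1 and 4.1]{DKS17} says that SQ algorithms nevertheless have complexity $n^{\Omega(k)}$, even when the components barely overlap. Their hard instances are ``parallel pancakes'': the distribution is standard Gaussian except along one hidden direction, where it is a mixture whose first $2k-1$ moments are Gaussian.

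\paragraph{Robust Learning of a Gaussian.}
The same paper considers inputs that are $\eps$-close to a single Gaussian in total variation distance. It shows that the optimal error $O(\eps)$ is out of reach of efficient SQ algorithms~\cite[Theorems 1.2 and 1.4]{DKS17}.

\medskip

The analysis of these instances has several layers. It combines the SQ dimension theorem of~\cite{FGRVX17}, a packing of the sphere, Gauss--Hermite quadrature, estimates on Hermite zeros, explicit integrals, and, in the robust setting, Legendre expansions.

\begin{question}\label{q:main}
Can these lower bounds be proved at full strength without this machinery?
\end{question}

\subsection{Our Results}

We answer Question~\ref{q:main} affirmatively. Our main contribution is a simpler proof of the following theorem of~\cite{DKS17} (see Theorem~\ref{thm:gmm} for the formal statement).

\begin{theorem}[SQ Lower Bound for Learning GMMs]\label{thm:gmm-inf}
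For $n\ge\poly(k)$, learning a well-conditioned, nearly non-overlapping $k$-GMM in $\R^n$ to total variation distance $1/2$ takes more than $2^{n^{1/3}}\ge n^{2k}$ statistical queries of tolerance $n^{-k/4}$.
\end{theorem}

For components at pairwise distance $1-\eps$, the original statement assumes $n\ge\Omega(k^8\log^3(1/\eps))$ and gives $2^{\Omega(n^{1/8})}$ queries to $\STAT(O(n)^{-k/6})$ or $\VSTAT(O(n)^{k/3})$. (As usual, $\log(1/\eps)$ is read as being at least a constant.) Theorem~\ref{thm:gmm} keeps all its promises on the input, replaces $k^8$ by $k^6$, and allows more queries to more accurate oracles. It therefore implies that statement.

The robust lower bounds follow with one more page of work (see Theorem~\ref{thm:robust}).

\begin{theorem}[SQ Lower Bounds for Robust Learning]\label{thm:robust-inf}
Let $c>0$ be a small universal constant, $1\le k\le c\sqrt{\log(1/\eps)}$, and $n\ge\poly(k)$. Each of the following takes more than $2^{n^{1/3}}$ statistical queries of tolerance $n^{-k/4}$: learning an $\eps$-corrupted $N(\mu,I)$ to total variation distance $c\eps\sqrt{\log(1/\eps)}/k$, and learning the covariance of an $\eps$-corrupted $N(0,\Sigma)$ to spectral error $c\eps\log(1/\eps)/k^2$.
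\end{theorem}

The corresponding denominators in~\cite[Section 5]{DKS17} are $k^2$ and $k^4$. For error $O(\eps)$ we may now take $k=\Omega(\sqrt{\log(1/\eps)})$. In the unknown mean case, this matches the exponent of $n$ in the algorithm of~\cite[Theorem 1.3]{DKS17} up to a constant factor.

\subsection{Our Approach and Techniques}

We keep the hard mixtures of~\cite{DKS17}, and their observation that matching moments makes two hidden directions nearly uncorrelated. The rest of the argument is replaced as follows.

\paragraph{Generic Lower Bound.}
The amount by which a hidden direction shifts the value of a query is an inner product, and so is its $q$-th power. One use of Cauchy--Schwarz therefore bounds the $q$-th moment of the shift over a random direction. By Markov's inequality, the standard Gaussian answer is a legal answer except with probability $2^{-q}$. This replaces the SQ dimension theorem and the packing~\cite[Lemmas 2.12 and 3.7]{DKS17}.

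\paragraph{SQ Lower Bound for Learning $k$-GMMs.}
Up to scaling, the means of the mixture are the eigenvalues of a $k\times k$ matrix $J=D+D^T$ with $DJ-JD=I-kzz^T$ for a unit vector $z$. In the standard basis, this identity is the recursion for Gaussian moments. In the eigenbasis of $J$, it says that the eigenvalues are at least $1/\|D\|_2$ apart. This replaces the quadrature formula and the two cited estimates on Hermite zeros behind~\cite[Lemmas 4.3 and 4.7]{DKS17}.

We also never compute the distance between two hard instances, as in~\cite[Lemma 4.5]{DKS17}. An accurate hypothesis would yield one more query with a large shift, which the generic bound already excludes. This handles accuracy $1/2$ itself, which the triangle inequality between instances cannot do. Finally, a pointwise comparison of densities replaces the integrals of~\cite[Lemma 4.6]{DKS17}.

\paragraph{SQ Lower Bounds for Robust Learning.}
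Slightly shifting or rescaling a Gaussian changes the expectation of a polynomial by an amount governed by its derivatives. Bernstein's inequality bounds these derivatives. By duality, a small signed measure then restores the moments, and smoothing it gives a valid density. This replaces all the Legendre computations of~\cite[Section 5]{DKS17}.

\subsection{Related Work}

The textbook account in~\cite[Chapter 8]{DK23} also proceeds through pairwise correlations of many nearly orthogonal directions. Two later works are closest to our Section~\ref{sec:generic}. Diakonikolas, Kane, Ren, and Sun~\cite{DKRS23} avoid the SQ dimension by bounding the moments of a query under a random direction, and we follow this plan. They truncate the hidden distribution, expand the query in Hermite tensors, and estimate each degree separately. Their argument is considerably longer, but needs no bound on the $\chi^2$-divergence. Brennan, Bresler, Hopkins, Li, and Schramm~\cite{BBHLS21} use the many-sample Cauchy--Schwarz computation to relate moments of pairwise correlations to distinguishers, on the way to bounding the statistical dimension. We apply that computation to the query itself.

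Answering queries according to a reference distribution is standard~\cite{Kea98,FGRVX17}, as is spending a query to check a hypothesis. Obtaining quadrature rules from tridiagonal matrices is the method of Golub and Welsch~\cite{GW69}. The commutator identity is well known for the truncated harmonic oscillator (see, e.g.,~\cite{ADKP26}), and reading reciprocal eigenvalue gaps from such an identity comes from the theory of Calogero--Moser systems~\cite{KKS78}.

In Section~\ref{sec:robust}, the idea of repairing moments on an interval of length $\Theta(\sqrt{\log(1/\eps)})$ is from~\cite{DKS17}, and duality is a familiar tool for moment matching~\cite[Chapter 8]{DK23}. We have not seen the resulting bounds elsewhere. For instance, the denominators $k^2$ and $k^4$ are still the ones used in~\cite{DKPP24}.

\subsection{Organization}

Section~\ref{sec:prelims} fixes notation and Section~\ref{sec:generic} proves the generic bound. Section~\ref{sec:gmm} completes the proof of Theorem~\ref{thm:gmm-inf}. Section~\ref{sec:robust} is needed only for Theorem~\ref{thm:robust-inf}. We do not revisit the algorithms, quadratic tradeoffs, or testing bounds of~\cite{DKS17}.

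\section{Definitions and Preliminaries}\label{sec:prelims}

\subsection{Notation and Basic Facts}

We write $G=N(0,I)$ for the standard Gaussian on $\R^n$ and $\phi_{a,s}$ for the density of $N(a,s)$, where $s$ is the variance. We identify distributions with their densities. A distribution $A$ on $\R$ \emph{matches $m$ moments} if its first $m$ moments are those of $N(0,1)$. We put $\chi^2(A)=\int A^2/\phi_{0,1}-1$. Hidden directions are drawn from $V=\{\pm1/\sqrt n\}^n$. Throughout, $C$ is a sufficiently large universal constant.

\begin{fact}\label{fact:basic}
The following hold.
\begin{itemize}
\item[(i)] The normalized Hermite polynomials $h_j$, $\deg h_j=j$, form an orthonormal basis of $L^2(N(0,1))$. If $X,Y$ are jointly Gaussian and standard with correlation $\rho$, then $\E[h_i(X)h_j(Y)]=\delta_{ij}\rho^j$.
\item[(ii)] For independent uniform $u,v\in V$ and even $r\ge2$, we have $\E[(u\cdot v)^r]\le(r/n)^{r/2}$.
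\item[(iii)] If $0<s<t$, then $\phi_{a,s}\le\sqrt{t/s}\,\exp\big(\frac{(a-b)^2}{2(t-s)}\big)\,\phi_{b,t}$ pointwise.
\end{itemize}
\end{fact}

\begin{proof}
(i) is textbook material~\cite[Section 11.2]{OD14}: define $h_j$ by $e^{tx-t^2/2}=\sum_jh_j(x)t^j/\sqrt{j!}$, compare coefficients in $\E[e^{sX-s^2/2}e^{tY-t^2/2}]=e^{\rho st}$, and use that polynomials are dense. For (ii), $u\cdot v$ is an average of $n$ independent signs, and replacing them by standard Gaussians can only increase its even moments. Part (iii) is the Cauchy--Schwarz inequality $\frac{(x-b)^2}{t}\le\frac{(x-a)^2}{s}+\frac{(a-b)^2}{t-s}$.
\end{proof}

\subsection{Statistical Query Algorithms}

Let $\p$ be a distribution on $\R^n$. Given a measurable query $f$, an oracle for $\p$ returns an approximation to $p=\E_\p[f]$. We use the two standard oracles~\cite{Kea98,FGRVX17}:
\begin{enumerate}
\item $\STAT(\tau)$ accepts $f:\R^n\to[-1,1]$ and errs by at most $\tau$.
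\item $\VSTAT(t)$ accepts $f:\R^n\to[0,1]$ and errs by at most $\max\{1/t,\sqrt{p(1-p)/t}\}$.
\end{enumerate}
An algorithm with $M$ queries is a randomized decision tree of depth at most $M$. It must succeed against every legal oracle. Its \emph{null run} is the execution in which each query $f$ is answered by $\E_G[f]$. The null run depends only on the coins of the algorithm.

\section{The Generic Lower Bound: From One Dimension to High Dimensions}\label{sec:generic}

\begin{definition}[Hidden Direction Distribution~\cite{DKS17}]
For a distribution $A$ on $\R$ and a unit vector $v$, let $\p_v$ be the product of $A$ along $v$ and the standard Gaussian on $v^\perp$.
\end{definition}

Write $\Delta_v(f)=\E_{\p_v}[f]-\E_G[f]$. Given $\tau>0$, call a bounded function $f$ \emph{quiet at $v$} if
\[
\Delta_v(f)^2\le\tfrac12\tau^2\,\var_G[f]\;.
\]
This section establishes that every query is quiet at almost every direction.

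\begin{proposition}\label{prop:generic}
Suppose that $A$ matches $m$ moments, $q\ge2$ is even, and
\[
\tau^2\ge8\chi^2(A)\big((m+1)q/n\big)^{(m+1)/2}\;.
\]
Let $v$ be uniform in $V$. Then:
\begin{itemize}
\item[(i)] Each bounded $f$ is quiet at $v$, except with probability at most $2^{-q}$.
\item[(ii)] There is an oracle $\mathcal O_v$ for $\p_v$, legal as both $\STAT(\tau)$ and $\VSTAT(\tau^{-2})$, against which any algorithm with $M$ queries follows its null run, except with probability at most $M2^{-q}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The function $g=A/\phi_{0,1}-1$ is orthogonal in $L^2(N(0,1))$ to all polynomials of degree at most $m$. Hence $g=\sum_{j>m}c_jh_j$, with $\sum_jc_j^2=\chi^2(A)$. Put $g_v(x)=g(v\cdot x)=\p_v(x)/G(x)-1$. By Fact~\ref{fact:basic}(i),
\begin{equation}\label{eq:cor}
|\E_G[g_ug_v]|=\Big|\sum_{j>m}c_j^2(u\cdot v)^j\Big|\le\chi^2(A)\,|u\cdot v|^{m+1}\;.
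\end{equation}
Subtracting a constant, we may assume $\E_G[f]=0$. Let $X_1,\dots,X_q\sim G$ be independent, and let $u$ be an independent copy of $v$. Since $\Delta_v(f)=\E_G[fg_v]$, Cauchy--Schwarz over $X_1,\dots,X_q$ gives
\[
\E_v[\Delta_v(f)^q]=\E_X\Big[\prod_{i=1}^qf(X_i)\cdot\E_v\prod_{i=1}^qg_v(X_i)\Big]\le\var_G[f]^{q/2}\,\Big(\E_{u,v}\big[(\E_G[g_ug_v])^q\big]\Big)^{1/2}\;.
\]
By (\ref{eq:cor}) and Fact~\ref{fact:basic}(ii) with $r=(m+1)q$, the right side is at most $(\tau^2\var_G[f]/8)^{q/2}$. Markov's inequality gives (i).

(ii) Let $\mathcal O_v$ return $\E_G[f]$ if $f$ is quiet at $v$, and the exact value $p=\E_{\p_v}[f]$ otherwise. In the first case the error is $d=|\Delta_v(f)|$. If $|f|\le1$, then $d\le\tau$. If $0\le f\le1$, then
\[
\var_G[f]\le\E_G[f](1-\E_G[f])\le p(1-p)+d\le2\max\{d,\,p(1-p)\}\;,
\]
so $d\le\max\{\tau^2,\tau\sqrt{p(1-p)}\}$. Thus $\mathcal O_v$ is legal. Now fix the coins of the algorithm. The queries of its null run do not depend on $v$, and it follows that run whenever they are all quiet at $v$. Apply (i) and a union bound.
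\end{proof}

One choice of parameters serves all our applications.

\begin{corollary}\label{cor:params}
Suppose that $A$ matches $2k-1$ moments, $\chi^2(A)\le K^k$, and $n\ge(64Kk)^6$. Let $\tau=n^{-k/4}$ and $M=2^{n^{1/3}}$. Then Proposition~\ref{prop:generic} applies, with exceptional probabilities at most $1/M^2$ in (i) and $1/M$ in (ii).
\end{corollary}

\begin{proof}
Take an even $q\in[2n^{1/3},4n^{1/3}]$. Then $8K^k(2kq/n)^k\le(64Kk\,n^{-2/3})^k\le n^{-k/2}$.
\end{proof}

\begin{remark}
The generic bound~\cite[Proposition 3.3]{DKS17} also follows, by taking $q\approx n^c$ for the constant $c$ of that statement. It assumes that $\dtv(\p_u,\p_v)>2\eps$ whenever $|u\cdot v|\le1/8$. By Chebyshev's inequality, the output of the null run is then $\eps$-close to $\p_v$ for at most a $64/n$ fraction of $v\in V$.
\end{remark}

\section{SQ Lower Bound for Learning Gaussian Mixtures}\label{sec:gmm}

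We now state the main theorem in full.

\begin{theorem}\label{thm:gmm}
Let $k\ge1$, $0<\eps<1$, $\lambda=\ln(200/\eps)$, and $n\ge Ck^6\lambda^3$. Consider the mixtures $\p$ of $k$ Gaussians $N(\mu_i,\Sigma_i)$ on $\R^n$ whose components have pairwise total variation distance at least $1-\eps$ and satisfy
\begin{equation}\label{eq:cond}
\max\Big\{\max_{i,j}\|\mu_i-\mu_j\|_2,\ \max_i\|\Sigma_i\|_2^{1/2}\Big\}\le Ck^{3/2}\sqrt\lambda\cdot\min_i\|\Sigma_i^{-1}\|_2^{-1/2}\;.
\end{equation}
Suppose that an algorithm makes at most $M=2^{n^{1/3}}$ queries to $\STAT(n^{-k/4})$ or $\VSTAT(n^{k/2})$ and outputs a distribution $\q$. Then, for some such $\p$ and some legal oracle, $\dtv(\p,\q)\le1/2$ holds with probability at most $2/M$.
\end{theorem}

Note that $M\ge n^{2k}$, since $k\le n^{1/6}$ and $n\ge C$. The one-dimensional input to the proof is the following.

\begin{proposition}\label{prop:gmm}
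Let $\sigma=1/(100k\sqrt{2\lambda})$. There is a mixture $A=\sum_{i=1}^kw_iN(a_i,\sigma^2)$, with $w_i>0$ and $|a_i|\le2\sqrt k$, such that:
\begin{itemize}
\item[(i)] $A$ matches $2k-1$ moments.
\item[(ii)] $\chi^2(A)\le e^{2k}/\sigma$.
\item[(iii)] There are disjoint intervals $I_1,\dots,I_k$, of total length $1/50$, such that $N(a_i,\sigma^2)$ gives mass at least $1-\eps/100$ to $I_i$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:gmm}]
For this $A$ we have $\p_v=\sum_iw_iN(a_iv,\,I-(1-\sigma^2)vv^T)$. By (iii), the components are at pairwise distance at least $1-\eps$. The left side of (\ref{eq:cond}) is at most $4\sqrt k$ and the minimum on the right is $\sigma$. So every $\p_v$ is a valid input. By (i) and (ii), Corollary~\ref{cor:params} applies with $K=1100\sqrt\lambda$.

Run the algorithm against $\mathcal O_v$, for uniform $v\in V$. Except with probability $1/M$, it returns the output $\q_0$ of its null run. It suffices to show that, for each fixed $\q_0$, the event $\dtv(\p_v,\q_0)\le1/2$ has probability at most $1/M^2$.

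Let $T$ be the set where $\q_0$ exceeds $4G$, that is, a positive set in the Hahn decomposition of $\q_0-4G$. Then $G(T)\le1/4$, and $T$ does not depend on $v$. By (iii), the set $S=\{x:v\cdot x\in\bigcup_iI_i\}$ has $\p_v(S)\ge0.99$ and $G(S)\le0.01$. Hence $\q_0(S\setminus T)\le4G(S)\le0.04$. If $\dtv(\p_v,\q_0)\le1/2$, it follows that $\p_v(S\setminus T)\le0.54$, and so
\[
\Delta_v(\mathbf 1_T)\ge0.99-0.54-0.25=0.2>n^{-k/4}\;.
\]
Thus the fixed function $\mathbf 1_T$ is not quiet at $v$. This has probability at most $1/M^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gmm}}

We first construct the means and the weights.

\begin{lemma}\label{lem:atoms}
There is a random variable $B$ that matches $2k-1$ moments and takes exactly $k$ values $x_1,\dots,x_k$, where $|x_i|\le2\sqrt k$ and $|x_i-x_j|\ge1/\sqrt k$ for $i\ne j$.
\end{lemma}

\begin{proof}
Let $e_0,\dots,e_{k-1}$ be the standard basis of $\R^k$, and let $z=e_{k-1}$. Define $D$ by $De_0=0$ and $De_j=\sqrt j\,e_{j-1}$, and let $J=D+D^T$. Then $\|D\|_2\le\sqrt k$, and
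\begin{equation}\label{eq:comm}
DJ-JD=DD^T-D^TD=\mathrm{diag}(1,\dots,1,1-k)=I-kzz^T\;.
\end{equation}
Let $u_1,\dots,u_k$ be orthonormal eigenvectors of $J$, with eigenvalues $x_1,\dots,x_k$. Clearly $|x_i|\le2\sqrt k$. Let $B$ equal $x_i$ with probability $w_i=(u_i\cdot e_0)^2$. Each $w_i$ is positive: otherwise $u_i$ would be orthogonal to all the vectors $J^je_0$, which span $\R^k$.

\emph{Separation.} In the eigenbasis, (\ref{eq:comm}) reads
\[
(x_j-x_i)\,u_i^TDu_j=\delta_{ij}-k(u_i\cdot z)(u_j\cdot z)\;.
\]
Taking $i=j$ gives $|u_i\cdot z|=1/\sqrt k$. For $i\ne j$ the right side is therefore $\pm1$, so $|x_i-x_j|\ge1/\|D\|_2\ge1/\sqrt k$.

\emph{Moments.} We have $\E[B^j]=e_0^TJ^je_0$, and in particular $\E[B]=0$. Let $1\le j\le2k-2$. Using $De_0=0$ and then telescoping (\ref{eq:comm}),
\[
\E[B^{j+1}]=e_0^T(DJ^j-J^jD)e_0=\sum_{a+b=j-1}e_0^TJ^a(I-kzz^T)J^be_0=j\,\E[B^{j-1}]\;.
\]
The terms containing $z$ vanish, because $\min\{a,b\}\le k-2$ and $J$ is tridiagonal. This is the recursion for the moments of $N(0,1)$.
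\end{proof}

Let $A$ be the law of $\sqrt{1-\sigma^2}\,B+\sigma Z$, where $Z\sim N(0,1)$ is independent of $B$. This is a mixture of the required form, with $a_i=\sqrt{1-\sigma^2}\,x_i$. Replacing $B$ by a standard Gaussian does not change the first $2k-1$ moments of the sum, which gives (i).

By Fact~\ref{fact:basic}(iii), $\phi_{a_i,\sigma^2}/\phi_{0,1}\le e^{x_i^2/2}/\sigma\le e^{2k}/\sigma$. Hence $A/\phi_{0,1}\le e^{2k}/\sigma$, and integrating against $A$ gives (ii).

For (iii), let $I_i=[a_i-r,a_i+r]$ with $r=1/(100k)$. These intervals are disjoint, since $|a_i-a_j|\ge1/(2\sqrt k)$. The mass of $N(a_i,\sigma^2)$ outside $I_i$ is at most $2e^{-r^2/(2\sigma^2)}=2e^{-\lambda}=\eps/100$. This proves Proposition~\ref{prop:gmm}, and with it Theorem~\ref{thm:gmm}. \qed

\section{SQ Lower Bounds for Robust Learning of a Gaussian}\label{sec:robust}

We treat the unknown mean and the unknown covariance together.

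\begin{theorem}\label{thm:robust}
Let $0<\eps<1$ and $L=\ln(1/\eps)$. Let $k$ be an integer with $1\le k\le\sqrt L/100$, and let $n\ge Ck^6$. No algorithm making at most $M=2^{n^{1/3}}$ queries to $\STAT(n^{-k/4})$ or $\VSTAT(n^{k/2})$ solves either of the following problems with probability $2/3$.
\begin{itemize}
\item[(a)] Given $\p$ with $\dtv(\p,N(\mu,I))\le\eps$, where $\|\mu\|_2\le1$, output $\q$ with $\dtv(\q,\p)\le\eps\sqrt L/(200k)$.
\item[(b)] Given $\p$ with $\dtv(\p,N(0,\Sigma))\le\eps$, where $I/2\preceq\Sigma\preceq2I$, output $\widetilde\Sigma$ with $\|\widetilde\Sigma-\Sigma\|_2\le\eps L/(200k^2)$.
\end{itemize}
\end{theorem}

Again the work is in one dimension.

\begin{proposition}\label{prop:robust}
With $\eps,L,k$ as above, let $0\le\delta\le\eps\sqrt L/(16k)$ and $0\le\beta\le\eps L/(64k^2)$. There is a distribution $A$ that matches $2k-1$ moments and has $\dtv(A,N(\delta,1-\beta))\le\eps$ and $\chi^2(A)\le15$.
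\end{proposition}

Note that $\delta\le1$ and $\beta\le1/4$ throughout this range.

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
For (a), take $\beta=0$ and $\delta=\eps\sqrt L/(16k)\ge6\eps$. Then $\p_v$ is a valid input with $\mu=\delta v$, and
\[
\dtv(\p_v,G)\ge\dtv(N(\delta,1),N(0,1))-\eps\ge\delta/3-\eps\ge\eps\sqrt L/(96k)\;.
\]
For (b), take $\delta=0$ and $\beta=\eps L/(64k^2)$. Then $\p_v$ is a valid input with $\Sigma=I-\beta vv^T$, and $\|\Sigma-I\|_2=\beta$.

In either case $G$ is also a valid input, and by the triangle inequality no output is correct for both $G$ and $\p_v$. The null run is a legal execution on $G$, so its output is correct for $G$ with probability at least $2/3$. By Corollary~\ref{cor:params} with $K=15$, the algorithm succeeds on a random $\p_v$ with probability at most $1/3+1/M<2/3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:robust}}

We use one classical inequality (see, e.g.,~\cite[Section 5.1]{BE95}).

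\begin{fact}[Bernstein]\label{fact:bern}
If $p$ is a real polynomial of degree at most $d$ and $|p|\le1$ on $[-R,R]$, then $|p'(x)|\le d/\sqrt{R^2-x^2}$ for $|x|<R$. In particular, $|p'|\le5d/(4R)$ on $[-R/2,R/2]$.
\end{fact}

Let $R=\sqrt L/2$, so that $R\ge50k$, $\delta\le\eps R/(8k)$, and $\beta\le\eps R^2/(16k^2)$. We repair the moments while holding back half of the variance.

\begin{lemma}\label{lem:repair}
There is a signed measure $\nu$ on $[-R,R]$, with $|\nu|([-R,R])\le\eps$, such that $N(\delta,\frac12-\beta)+\nu$ and $N(0,\frac12)$ have the same moments of orders $0,\dots,2k-1$.
\end{lemma}

\begin{proof}
For a polynomial $p$ of degree less than $2k$, let $\psi_p(a,s)=\E_{N(a,s)}[p]$ and $\Lambda(p)=\psi_p(0,\frac12)-\psi_p(\delta,\frac12-\beta)$. Suppose that $|p|\le1$ on $[-R,R]$. Two uses of Fact~\ref{fact:bern} give $|p'|\le4k/R$ and $|p''|\le16k^2/R^2$ on $[-R/4,R/4]$. We have $\partial_a\psi_p=\psi_{p'}$ and, by the heat equation, $\partial_s\psi_p=\frac12\psi_{p''}$. These expectations can be computed using the variable $B$ of Lemma~\ref{lem:atoms}:
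\[
\partial_a\psi_p=\E[p'(a+\sqrt s\,B)]\;,\qquad\partial_s\psi_p=\tfrac12\E[p''(a+\sqrt s\,B)]\;.
\]
For $|a|\le1$ and $0<s\le\frac12$, we always have $|a+\sqrt s\,B|\le1+\sqrt{2k}\le R/4$. Hence
\[
|\Lambda(p)|\le4k\delta/R+8k^2\beta/R^2\le\eps\;.
\]
By the Hahn--Banach theorem, $\Lambda$ extends to a functional of norm at most $\eps$ on the continuous functions on $[-R,R]$. Let $\nu$ be the signed measure that represents it.
\end{proof}

Now convolve both measures of Lemma~\ref{lem:repair} with $N(0,\frac12)$. This shows that
\[
A(x)=\phi_{\delta,1-\beta}(x)+\int\phi_{t,1/2}(x)\,d\nu(t)
\]
has the same moments of orders $0,\dots,2k-1$ as $N(0,1)$. The second term has $L_1$-norm at most $\eps$. For $|t|\le R$, Fact~\ref{fact:basic}(iii) gives
\[
\phi_{t,1/2}/\phi_{\delta,1-\beta}\le\sqrt2\,e^{2(R+1)^2}\le e^{4R^2}=1/\eps\;,
\]
and therefore $0\le A\le2\phi_{\delta,1-\beta}$. So $A$ is a probability density within distance $\eps$ of $N(\delta,1-\beta)$. Finally, $\phi_{\delta,1-\beta}\le\sqrt{4/3}\,\phi_{\delta,1}$, so $\chi^2(A)\le\frac{16}3\int\phi_{\delta,1}^2/\phi_{0,1}=\frac{16}3e^{\delta^2}\le15$. \qed

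\end{document}
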